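# The Exact Error-Floor Exponent of Rate-Constrained Federated Learning under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-constrained federated learning (RC-FED) normalizes each local gradient, applies one deterministic quantizer, and entropy-codes the result. Such a quantizer is biased, so training can stall at an error floor. We determine how far a redesign of the quantizer can lower this floor. We allow every penalized nearest-neighbor vector quantizer with bounded levels on the $n$-dimensional normalized gradient. We assume isotropic Gaussian gradient noise, one local step, and uniformly oriented smooth strongly convex tasks on domains of diameter $o(\sqrt n)$. At entropy rate $R>0$ and distortion $4^{-R}\le D<1$, the smallest worst-case floor is then $e^{-nE+o(n)}$, with $E$ given in closed form. The proof rests on a sharp threshold: at optimal distortion, a quantizer can agree with a multiple of the identity, up to superexponentially small error, on all spherical harmonics up to degree about $n(2^R-1)/2$, and no further. With any fixed scalar quantizer, the floor of RC-FED stays above a positive constant.

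**Index Terms:** Federated learning, vector quantization, entropy coding, error floor, spherical harmonics.

## 1. Introduction

In federated learning (FL), a parameter server (PS) trains a model from gradients computed by remote clients. The clients compress these gradients to save communication. In the RC-FED scheme of Mohajer Hamidi and Bereyhi [1], each client (*i*) normalizes its gradient, (*ii*) applies a common scalar quantizer designed under an entropy constraint, and (*iii*) entropy-codes the output. The authors state an $\mathcal O(1/t)$ bound on the optimality gap and propose going beyond scalar quantization.

Their proof uses a recursion from [2] that requires unbiased updates. A deterministic quantizer does not provide them, and its bias survives averaging over rounds. Gradient noise smooths the quantizer and reduces the bias, to an extent that distortion does not measure. This work asks how small the resulting error floor can be at a given rate and distortion.

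### 1.1. Related Work

Biased compression is known to prevent convergence unless it is corrected, for example by error feedback [3, 4]. Ajalloeian and Stich [5] bound the floor in terms of a given bias. Here the bias itself is minimized under a rate constraint. Quantizers that draw fresh randomness can be unbiased and have no floor [6, 7]. We study deterministic, memoryless clients, as in [1].

Penalized nearest-neighbor encoding comes from entropy-constrained vector quantization [8]. Vector quantization of normalized gradients appears in [9], and quantization by random spherical caps is classical [10]. Sripad and Snyder [11] analyze the uniform scalar quantizer under Gaussian input by Fourier methods. Wu and Verdú [12] cancel low-degree components before Gaussian smoothing in the design of channel inputs. We know of no earlier determination of the optimal bias exponent for vector quantizers.

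The closest mathematical precedent is Yudin's bound [13]: a spherical design of strength $\kappa n$ has at least $(1+2\kappa)^{n-o(n)}$ points. See [14] for a related covering argument and [15] for recent progress on design bounds. The same expression is our threshold at optimal distortion. Our codebooks need not be designs, however, and our bound concerns entropy and is attained. One step of our construction is a trigonometric version of the decay of incomplete polynomials [16].

### 1.2. Contributions

Under the assumptions of Section 4, we (*i*) prove a lower bound on the floor of every penalized nearest-neighbor quantizer with bounded levels, and (*ii*) construct quantizers that attain its exponent at all signal-to-noise ratios simultaneously. We also show that (*iii*) entropy coding gives a strictly better exponent than fixed-length coding whenever $4^{-R}<D<1$, and that (*iv*) scalar RC-FED can fail to converge.

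**Notation.** The unit sphere of $\mathbb R^n$ is $\mathbb S$, its uniform probability measure is $\sigma$, and $X\sim\sigma$. We write $\hat y=y/|y|$ and $G\sim\mathcal N(0,I_n)$. The norm $\|\cdot\|$ is that of $L^2(\sigma)$. The projections $\Pi_j$, $\Pi_{\le m}$ and $\Pi_{1:m}$ keep the spherical harmonics of degree $j$, degrees at most $m$, and degrees $1,\dots,m$. They act entrywise on vectors. Constants $c,C>0$ do not depend on $n$, which is taken large.

## 2. Preliminaries

The goal is to minimize $f=\frac1K\sum_{k=1}^K f_k$ over a closed convex set $\Omega\subseteq\mathbb R^n$. Call the minimizer $\theta^\star$. In round $t$, client $k$ computes a stochastic gradient $g_{k,t}$ and sends its norm and quantized direction. The PS updates

$$\theta_{t+1}=\operatorname{proj}_\Omega\Big(\theta_t-\frac{\eta_t}{K}\sum_k \mathsf C(g_{k,t})\Big),\qquad \mathsf C(g)=|g|\,Q(\hat g). \tag{1}$$

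As in [1], the normalization constant is treated as exact.

**Penalized Quantization.** A *quantizer* has finitely many levels $s_l\in\mathbb R^n$ and real penalties $c_l$. It maps $x\in\mathbb S$ to a level minimizing $|x-s_l|^2+c_l$. The entropy-constrained design takes $c_l$ proportional to the codeword length; we allow any penalties. Equivalently, $Q(x)$ is the slope of an active piece of a finite maximum $\psi$ of affine functions. Hence

$$\psi(y)\ge\psi(x)+\langle Q(x),y-x\rangle\qquad(x,y\in\mathbb S). \tag{2}$$

RC-FED in dimension $d$ also subtracts the mean of the gradient entries. Let $q$ be its scalar quantizer, a nondecreasing function with finitely many values, and let $\mathsf P$ project onto the hyperplane $\mathbf 1^\perp$. On this hyperplane RC-FED has the form (1), with

$$n=d-1,\qquad Q(x)=d^{-1/2}\,\mathsf P\,q(\sqrt d\,x), \tag{3}$$

where $q$ acts entrywise. This is a quantizer in our sense, since a primitive of $q$ is convex and piecewise affine.

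**Rate and Distortion.** Let $\mathsf R(Q)=\mathsf H(Q(X))/n$ be the entropy in bits per entry, and let $\mathsf D(Q)=\mathbb E|Q(X)-X|^2$. An *$(R,D)$-sequence* consists of one quantizer $Q_n$ per dimension, with all levels bounded in norm by a constant $B$, such that

$$\limsup_n\mathsf R(Q_n)\le R,\qquad \limsup_n\mathsf D(Q_n)\le D.$$

Throughout, $R>0$ and $4^{-R}\le D<1$. The function $\varphi(u)=(1-4^{-u})/u$ is strictly decreasing. Define $R^\sharp\ge R$ and $\kappa^\star$ by

$$\varphi(R^\sharp)=\frac{1-D}{R},\qquad \kappa^\star=\frac{2^{R^\sharp}-1}{2}. \tag{4}$$

At the optimal distortion $D=4^{-R}$, we have $R^\sharp=R$.

**Low-Degree Error.** The gain of $Q$ is $\alpha=\mathbb E\langle Q(X),X\rangle\ge(1-\mathsf D(Q))/2$. A common gain only rescales the step size, so we put

$$\bar Q(x)=Q(x)-\alpha x,\qquad W_m(Q)=\|\Pi_{\le m}\bar Q\|.$$

## 3. Bias-Cancelling Quantization

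Gradient noise damps high-degree harmonics much more than low-degree ones. We therefore aim to make $W_{\kappa n}$ negligible for a given $\kappa<\kappa^\star$. The scheme has a base codebook, a correction codebook, and an entropy code. It uses three angles,

$$\sin\vartheta_0=2^{-R^\sharp},\qquad \vartheta_1=e^{-n^{2/3}},\qquad \vartheta_2=\vartheta_1/n,$$

with $\vartheta_0<\pi/2$. The cap $\mathcal K_i(v)=\{x:\langle x,v\rangle\ge\cos\vartheta_i\}$ has measure $\omega_i$. Here $\omega_0=2^{-nR^\sharp+o(n)}$, and $\ln(1/\omega_i)\sim n^{5/3}$ for $i=1,2$.

### 3.1. Base Codebook

Let $p=R/R^\sharp$. Draw $N_0=\lceil\min\{n,-\ln(1-p)\}/\omega_0\rceil$ independent uniform points $v_l$, and let $Q^{\rm b}$ be the quantizer with potential

$$\psi^{\rm b}(x)=\cos\vartheta_0\,\max_l\,(\langle x,v_l\rangle-\cos\vartheta_0)_+ .$$

Its output is $v_l\cos\vartheta_0$ for the nearest $v_l$ if $x$ lies in a cap, and zero otherwise.

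The covered measure $\tilde p$ has mean tending to $p$. Its variance is at most $N_0\omega_0^2\to0$ by the Efron–Stein inequality. The squared error on covered points is at most $\sin^2\vartheta_0$. Thus, with convergence in probability,

$$\mathsf D(Q^{\rm b})\le1-\tilde p\cos^2\vartheta_0\to D,\qquad \mathsf R(Q^{\rm b})\le\frac{1+\tilde p\log_2N_0}{n}\to R. \tag{5}$$

### 3.2. Correction Codebook

For $i=1,2$, draw $N_i=\lfloor1/(n\omega_i)\rfloor$ further independent uniform points $v_{i,l}$. Given functions $M_1,M_2\ge0$ on $\mathbb S$, let $Q^{\rm c}$ have potential

$$\psi^{\rm c}(x)=\sum_{i=1}^2\sum_{l=1}^{N_i}M_i(v_{i,l})\,(\langle x,v_{i,l}\rangle-\cos\vartheta_i)_+ .$$

The final quantizer is $Q=Q^{\rm b}+Q^{\rm c}$. Section 7.3 chooses exponentially small weights $M_i$, depending on the base codebook, that cancel its low-degree error. The two cap sizes let us correct the tangential and radial parts separately.

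### 3.3. Gradient Transmission

A client sends its base index and the list of small caps containing its direction. By subadditivity of entropy, the list costs at most

$$\sum_{i=1}^2N_i\omega_i\log_2(e/\omega_i)=\mathcal O(n^{2/3}) \tag{6}$$

bits. The correction therefore leaves the asymptotic rate unchanged.

## 4. Convergence Analysis

Fix $S>0$, $L\ge1$ and a sequence $2\le r_n=o(\sqrt n)$. A *task* specifies $K$, the losses, $\Omega$ and $\theta_0\in\Omega$. We make four assumptions.

- **(A-I)** Each $f_k$ is $1$-strongly convex and $L$-smooth, with $|\nabla f_k(\theta^\star)|^2\le nS$. The diameter of $\Omega$ is at most $r_n$.
- **(A-II)** The noises $g_{k,t}-\nabla f_k(\theta_t)$ are $\mathcal N(0,I_n)$, independent of each other and of the past.
- **(A-III)** Before training, the task is rotated once by a uniformly random orthogonal matrix.
- **(A-IV)** The steps $\eta_t>0$ are deterministic, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

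Thus $S$ bounds the signal-to-noise ratio per entry at the optimum. Assumption (A-III) plays the role of the Gaussian gradient model in [1], under which gradient directions are uniform.

Define the *error floor*, with expectation over the noise and the rotation, as

$$\mathsf F(Q)=\sup_{\text{tasks}}\ \limsup_{t\to\infty}\ \mathbb E|\theta_t-\theta^\star|^2.$$

For $\kappa>0$, let

$$E(\kappa,S)=\min_{0<x<S}\Big\{x-\kappa-\kappa\ln\frac x\kappa-(1+\kappa)\ln\Big(1-\frac xS\Big)\Big\}. \tag{7}$$

The minimizer is the smaller root of $x^2-(S+1+2\kappa)x+\kappa S=0$.

**Theorem 1.** *Assume (A-I)–(A-IV). Let $R>0$ and $4^{-R}\le D<1$, and put $E^\star=E(\kappa^\star,S)$.*

*(i) Every $(R,D)$-sequence satisfies $\mathsf F(Q_n)\ge e^{-nE^\star-o(n)}$. Quadratic tasks with at most three clients suffice.*

*(ii) There is an $(R,D)$-sequence, independent of $S$ and with $B=1$, such that $\mathsf F(Q_n)\le e^{-nE^\star+o(n)}$. With $\eta_t=2/(\alpha(t+2))$, it satisfies, for every task and every $t\ge1$,*

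$$\mathbb E|\theta_t-\theta^\star|^2\le\frac{Cn}{t+1}+e^{-nE^\star+o(n)}.$$

**Corollary 1.** *Assume (A-I)–(A-IV).*

*(i) Fix a nonconstant scalar quantizer $q$. For all large $d$, RC-FED has $\limsup_t\mathbb E\{f(\theta_t)-f(\theta^\star)\}\ge c(q,S)>0$ on a three-client quadratic task, rotated within $\mathbf 1^\perp$. This also holds without the projection in (1).*

*(ii) If an $(R,D)$-sequence has at most $2^{nR}$ levels, then $\mathsf F(Q_n)\ge\exp\{-nE(\frac{2^R-1}{2},S)-o(n)\}$.*

*Proof.* See Section 7. ∎

Theorem 1 of [1] assumes both strong convexity and bounded gradients, which can hold together only on a bounded domain. Corollary 1(i) shows that its $\mathcal O(1/t)$ conclusion fails under that reading. Since $E$ is strictly increasing in $\kappa$, Corollary 1(ii) shows that fixed-length coding is suboptimal whenever $D>4^{-R}$.

## 5. Numerical Results

The table evaluates the exponent $E^\star$ from (7) at $R=1$ bit per entry. The entries are values of the formula, not training experiments.

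| $D$ | $R^\sharp$ | $S=0.1$ | $S=1$ | $S=10$ |
|---|---|---|---|---|
| $1/4$ | 1 | 1.45 | 0.49 | 0.07 |
| $17/32$ | 2 | 5.25 | 2.10 | 0.35 |
| $43/64$ | 3 | 14.47 | 6.79 | 1.44 |

Fixed-length coding cannot improve on the first row at any $D<1$. Entropy coding reaches the other rows by sending the zero level often and a finer description otherwise. Minimizing distortion at a given rate, the design goal of [1], thus gives the smallest of the optimal floor exponents.

## 6. Conclusion

Under (A-I)–(A-IV), we found the best floor exponent that any penalized nearest-neighbor quantizer with bounded levels can give RC-FED. It depends on rate and distortion only through $R/(1-D)$. The construction is an existence result: its codebook is superexponentially large, and its penalties need not be proportional to its codeword lengths. Efficient constructions and exponents for a worst-case orientation remain open.

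## References

[1] S. Mohajer Hamidi and A. Bereyhi, "Rate-constrained quantization for communication-efficient federated learning," arXiv:2409.06319, 2024.

[2] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020.

[3] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[4] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," arXiv:2002.12410, 2020.

[5] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[6] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[7] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," arXiv:1911.07971, 2019.

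[8] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.

[9] Y. Du, S. Yang, and K. Huang, "High-dimensional stochastic gradient quantization for communication-efficient edge learning," arXiv:1910.03865, 2019.

[10] D. J. Sakrison, "A geometric treatment of the source encoding of a Gaussian random variable," *IEEE Trans. Inf. Theory*, 1968.

[11] A. B. Sripad and D. L. Snyder, "A necessary and sufficient condition for quantization errors to be uniform and white," *IEEE Trans. Acoust., Speech, Signal Process.*, 1977.

[12] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Allerton Conf.*, 2010.

[13] V. A. Yudin, "Lower bounds for spherical designs," *Izv. Math.*, 1997.

[14] M. Navon and A. Samorodnitsky, "Linear programming bounds for codes via a covering argument," *Discrete Comput. Geom.*, 2009.

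[15] A. Salmon, "The linear programming exponent of spherical designs," arXiv:2612.00830, 2026.

[16] J. H. B. Kemperman and G. G. Lorentz, "Bounds for polynomials with applications," *Indag. Math.*, 1979.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

[18] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

## 7. Proof of Theorem 1

We use four lemmas, proved below. The first describes the effect of noise on each harmonic.

**Lemma 1.** *Let $i\in\{0,1\}$, let $u$ be a spherical harmonic of degree $j\ge i$, and let $Y=\varrho x+G$ with $x\in\mathbb S$ and $\varrho>0$. Then*

$$\mathbb E\{|Y|^iu(\hat Y)\}=\varrho^i\lambda_{j,i}(\varrho)\,u(x),\qquad \lambda_{j,i}(\varrho)=\mathbb E\Big\{\big(1-\chi^2_{j-i}/\varrho^2\big)_+^{(n+j+i-2)/2}\Big\},$$

*where $\chi_0^2=0$. If $j/n\to\kappa>0$ and $\varrho^2/n\to S$, then $\lambda_{j,1}^2=e^{-nE(\kappa,S)+o(n)}$.*

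Define the bias $\beta(\mu)=\mathbb E\,\mathsf C(\mu+G)-\alpha\mu$. Put $\Lambda_0=\mathbb E|\varrho x+G|$ and $\Lambda_j=\varrho\lambda_{j,1}(\varrho)$ for $j\ge1$. These numbers are nonincreasing in $j$ and nondecreasing in $\varrho$. By Lemma 1,

$$\mathsf{Bias}(\varrho):=\mathbb E|\beta(\varrho X)|^2=\sum_j\Lambda_j^2\|\Pi_j\bar Q\|^2.$$

Since $\|\bar Q\|\le B$, every integer $m$ satisfies

$$\Lambda_m^2W_m^2\le\mathsf{Bias}(\varrho)\le(\varrho^2+n)W_m^2+B^2\Lambda_m^2. \tag{8}$$

**Lemma 2.** *If $\kappa>\kappa^\star$, every $(R,D)$-sequence has $\liminf_nW_{\kappa n}(Q_n)>0$.*

**Lemma 3.** *If $0<\kappa<\kappa^\star$, some $(R,D)$-sequence with $B=1$ has $W_{\kappa n}(Q_n)\le e^{-n^{5/4}}$ for all large $n$.*

**Lemma 4.** *Under (A-I)–(A-IV), there are $\varrho_n$ with $\varrho_n^2/n\to S$ such that every $(R,D)$-sequence satisfies*

$$\frac cn\,\mathsf{Bias}(\sqrt{nS})\le\mathsf F(Q_n)\le e^{o(n)}\,\mathsf{Bias}(\varrho_n)+\epsilon_n,$$

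*where $\epsilon_n^{1/n}\to0$. For $\eta_t=2/(\alpha(t+2))$ and $t\ge1$, the error $\mathbb E|\theta_t-\theta^\star|^2$ is at most the right-hand side plus $Cn/(t+1)$.*

For part (i), apply Lemmas 1, 2 and 4 and the left side of (8) with $m=\lfloor\kappa n\rfloor$. Then let $\kappa\downarrow\kappa^\star$, using the continuity of $E$.

For part (ii), a diagonal choice in Lemma 3 gives one $(R,D)$-sequence and degrees $m_n$ with $m_n/n\to\kappa^\star$ and $W_{m_n}\le e^{-n^{5/4}}$. Lemmas 1 and 4 and the right side of (8) complete the proof. ∎

### 7.1. Proof of Lemma 1

The case $j=i$ is immediate. Otherwise, extend $u$ to a homogeneous harmonic polynomial. Completing the square and using the mean value property gives

$$\mathbb E\{e^{-s|Y|^2}u(Y)\}=(1+2s)^{-n/2-j}e^{-s\varrho^2/(1+2s)}\varrho^ju(x).$$

Integrate against $s^{(j-i)/2-1}ds/\Gamma(\frac{j-i}2)$ over $s>0$. The left side becomes $\mathbb E\{|Y|^{i-j}u(Y)\}$. On the right, the substitution $z=2s\varrho^2/(1+2s)$ gives the stated integral against the $\chi^2_{j-i}$ density.

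By Stirling's formula, the density of $\chi^2_{j-1}/n$ at $x$ is $\exp\{-\frac n2(x-\kappa-\kappa\ln\frac x\kappa)+o(n)\}$. Laplace's method now yields (7). ∎

### 7.2. Proof of Lemma 2

Suppose that $W_m\to0$ along a subsequence, where $m=\lfloor\kappa n\rfloor$ and $\kappa>0$. We show that $\kappa\le\kappa^\star$.

Write $Q(x)=ax+bw$, where $b=b(x)\ge0$ and $w=w(x)$ is a unit vector orthogonal to $x$. Put $\gamma=\kappa(1+\kappa)$. The main claim is that

$$\big(2\sqrt\gamma\,b(X)-a(X)\big)_+\to0\quad\text{in probability}. \tag{9}$$

**Step 1: smoothing at a small scale.** Fix $T>0$ and put $\tau=\sqrt T/n$. Let $\mathcal Au(x)=\mathbb E\,u(\widehat{x+\tau G})$. Its multipliers are $\lambda_j=\lambda_{j,0}(1/\tau)$. With $\xi_j=\tau^2j(j+n-2)$, Lemma 1 gives, for $j\ge1$,

$$\max\{0,1-\xi_j/2\}\le\lambda_j\le(1+\xi_j/j)^{-j/2}.$$

The lower bound is Bernoulli's inequality, and the upper bound uses $1-z\le e^{-z}$. Define

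$$I_0=n(\mathcal A\psi-\psi),\qquad I_1=\langle\mathcal AQ,w\rangle,\qquad I_2=\tau\langle\partial_w\mathcal AQ,w\rangle.$$

The spherical gradient satisfies $\|\nabla u\|^2=\sum_jj(j+n-2)\|\Pi_ju\|^2$. Since $(1-\lambda_j)^2\le\xi_j/2$ and $\psi$ is $B$-Lipschitz,

$$\|I_0\|^2\le B^2T/2.$$

Next, $(1+\xi_j)\lambda_j^2\le1$ for all $j$. The function $(1+\xi)(1+\xi/j)^{-j}$ is nonincreasing in both $\xi$ and $j$. So for $j>m$,

$$(1+\xi_j)\lambda_j^2\le(1+\xi_m)(1+\xi_m/m)^{-m}\to(1+\gamma T)e^{-\gamma T}.$$

The part $\alpha x$ of $Q$ contributes $0$ to $I_1$ and $\mathcal O(\tau)$ to $I_2$. As $W_m\to0$, we obtain

$$\limsup_n\big(\|I_1\|^2+\|I_2\|^2\big)\le B^2(1+\gamma T)e^{-\gamma T}.$$

Fix $0<\zeta<\zeta'<\sqrt\gamma$. By Markov's inequality,

$$|I_0|\le T^{3/4},\qquad |I_1|,|I_2|\le e^{-\zeta'^2T/2} \tag{10}$$

outside a set of measure at most $\delta_T+o(1)$, where $\delta_T\to0$ as $T\to\infty$.

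**Step 2: convexity in the direction $w$.** Fix $x$. In this step, $o(1)$ refers to $n\to\infty$ with $T$ fixed and is uniform in $x$. Split $G=G_\perp+Zw$, with $Z$ standard normal. Let $y(z)$ be the normalization of $x+\tau G_\perp+zw/n$, and set

$$\rho(z)=\mathbb E\langle Q(y(z)),w\rangle.$$

Then $|\rho|\le B$ and $I_1=\mathbb E\rho(\sqrt TZ)$. Differentiating the Gaussian density gives $I_2=\mathbb E\{Z\rho(\sqrt TZ)\}$.

If $|G_\perp|\le2\sqrt n$ and $|z|,|z'|\le\sqrt n$, the vectors being normalized lie within $\mathcal O(n^{-1/2})$ of $x$. Differentiating the normalization therefore gives

$$n\big(y(z')-y(z)\big)=(z'-z)\big(w+\mathcal O(n^{-1/2})\big). \tag{11}$$

The events $|G_\perp|>2\sqrt n$ and $\sqrt T|Z|>\sqrt n$ have exponentially small probability and contribute $o(1)$ below.

By (2), $\langle Q(y')-Q(y),y'-y\rangle\ge0$ for all $y,y'$. Together with (11), this gives $\rho(z')\ge\rho(z)-o(1)$, uniformly for $-\sqrt n\le z\le z'\le\sqrt n$.

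Put $z_0=\zeta T$ and $P_T=\Pr\{Z\ge\zeta\sqrt T+1\}$. With $Z'$ an independent copy of $Z$, this near-monotonicity yields

$$\begin{aligned}I_2&=\mathbb E\big\{(Z-Z')_+\big(\rho(\sqrt TZ)-\rho(\sqrt TZ')\big)\big\}\\&\ge P_T\,\mathbb E\big\{\big(\rho(z_0)-\rho(\sqrt TZ')\big)\mathbf 1\{\sqrt TZ'\le z_0\}\big\}-o(1)\\&\ge P_T\big(\rho(z_0)-I_1\big)-o(1).\end{aligned} \tag{12}$$

We also have $n\,\mathbb E\langle y(z_0),w\rangle\to z_0$ and $n\,\mathbb E\{1-\langle y(z_0),x\rangle\}\to T/2$. Apply (2) from $x$ to $y(z_0)$, and then from $y(z_0)$ to $y(\sqrt TZ)$. Using (11) and the independence of $Z$ and $G_\perp$, we get

$$bz_0-\frac{aT}2-o(1)\le n\,\mathbb E\{\psi(y(z_0))-\psi(x)\}\le I_0+z_0\rho(z_0)+o(1).$$

Divide by $T$ and insert (12). Wherever (10) holds,

$$\zeta b-\frac a2\le T^{-1/4}+\frac{2\zeta e^{-\zeta'^2T/2}}{P_T}+o(1).$$

Here $P_T=e^{-\zeta^2T/2-\mathcal O(\sqrt T)}$. Letting $n\to\infty$, then $T\to\infty$, and finally $\zeta\uparrow\sqrt\gamma$ proves (9).

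**Step 3: from angles to entropy.** For a level $s\ne0$, put $U_s(x)=-\log_2\sin\angle(s,x)$, and put $U_0=0$. Let $U=U_{Q(X)}(X)$. The polar angle has density $\sin^{n-2}\phi/A_n$ on $[0,\pi]$, with $A_n\ge n^{-1/2}$. Hence

$$\int2^{(n-2)U_s}\,d\sigma\le\pi\sqrt n. \tag{13}$$

Let $p_s=\Pr\{Q(X)=s\}$. Averaging (13) with weights $p_s$ gives $\mathbb E\{p_{Q(X)}2^{(n-2)U}\}\le\pi\sqrt n$. By Jensen's inequality,

$$(n-2)\,\mathbb EU\le\mathsf H(Q(X))+\log_2(\pi\sqrt n),$$

so $\mathbb EU\le R+o(1)$.

Fix $\epsilon>0$ and $0<u<\log_2(1+2\kappa)$. For nonzero levels, $4^U=1+a^2/b^2$, and $1+4\gamma=(1+2\kappa)^2$. Thus (9) implies

$$\Pr\{a(X)\le\epsilon\ \text{ or }\ U\ge u\}\to1. \tag{14}$$

We always have $1-|Q(X)-X|^2\le\min\{2a,1-4^{-U}\}$. On the event in (14), this is at most $2\epsilon+\varphi(u)U$. Taking expectations and letting $\epsilon\to0$ gives $1-D\le\varphi(u)R$. By (4), $u\le R^\sharp$. Therefore $\kappa\le\kappa^\star$. ∎

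### 7.3. Proof of Lemma 3

Use the construction of Section 3 and put $m=\lfloor\kappa n\rfloor+1$.

**Step 1: reduction to two scalar functions.** Almost everywhere, $Q=\nabla\psi+ax$, where $\nabla$ is the spherical gradient and $a=\langle Q,x\rangle$ has mean $\alpha$. Let $P$ be a polynomial vector field of degree at most $m-1$. Both $\langle P,x\rangle$ and the spherical divergence of the tangential part of $P$ have degree at most $m$. Integration by parts shows that the components of $\psi$ and $a$ above degree $m$ do not affect $\Pi_{\le m-1}Q$. Hence

$$W_{\kappa n}(Q)\le(m+n)\|\Pi_{1:m}\psi\|+\|\Pi_{1:m}a\|. \tag{15}$$

Write $a=a^{\rm b}+a^{\rm c}$, according to the two codebooks.

**Step 2: replacing a function on one cap.** We construct linear operators $\mathcal S_v$ with the following property, for some $\varepsilon=e^{-cn}$. If $u$ is supported in $\mathcal K_0(v)$ and $|u|\le1$, then

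$$\Pi_{\le m}\mathcal S_vu=\Pi_{\le m}u,\qquad |\mathcal S_vu(x)|\le\Gamma(x,v):=\varepsilon\min\Big\{1,\frac{\sin\vartheta_0}{\sin\angle(x,v)}\Big\}^{(n-2)/2}. \tag{16}$$

Let $\nu=\lfloor(n-2)/2\rfloor$. Let $\mathcal T$ be the space of functions $F(\phi)\sin^\nu\phi$, where $F$ is a trigonometric polynomial of degree at most $m$. An orthogonal basis of $\mathcal T$ in $L^2[-\pi,\pi]$ is

$$y(\phi)=\sin^\lambda\phi\;C_j^{\lambda}(\cos\phi),\qquad \lambda\in\{\nu,\nu+1\},\quad j+\lambda\le m+\nu,$$

where $C_j^\lambda$ is the Gegenbauer polynomial. By [17, Sec. 4.7], these functions satisfy

$$y''=\Big(\frac{\lambda(\lambda-1)}{\sin^2\phi}-(j+\lambda)^2\Big)y.$$

Since $\kappa<\kappa^\star$, we can fix $\vartheta'\in(\vartheta_0,\pi/2)$ with $\sin\vartheta'<1/(1+2\kappa)=\lim\nu/(m+\nu)$. The bracket is then at least $c_1^2n^2$ on $(0,\vartheta']$, for some $c_1>0$. As $y(0)=0$, the maximum principle gives

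$$|y(\phi)|\le e^{-c_1n(\vartheta'-\phi)}\max|y|\qquad(0\le\phi\le\vartheta').$$

Let $J=\{\phi:|\sin\phi|>\sin\vartheta_0\}$. Every unit vector of $\mathcal T$ is a trigonometric polynomial of degree $\mathcal O(n)$, so it is bounded by $\mathcal O(\sqrt n)$. For each of the $2m+1$ basis functions, $|y|$ is even and $\pi$-periodic. Hence every unit vector of $\mathcal T$ is exponentially small outside $J$, and in particular has $L^2(J)$ norm at least $1/2$.

Let $\mathcal R$ be the reproducing kernel of $\mathcal T$ for the $L^2(J)$ inner product. These evaluation bounds and the Cauchy–Schwarz inequality give $|\mathcal R(\phi,\phi')|\le\varepsilon/\pi$ for $|\phi|\le\vartheta_0$ and all $\phi'$, with a suitable $\varepsilon=e^{-cn}$.

Use coordinates $x=v\cos\phi+\xi\sin\phi$, where $\phi\in[-\pi,\pi]$ and $\xi\perp v$ is a unit vector. They cover the sphere twice, with density proportional to $|\sin\phi|^{n-2}$. Define

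$$\mathcal S_vu(\phi',\xi)=\mathbf 1_J(\phi')\frac{\sin^\nu\phi'}{|\sin\phi'|^{n-2}}\int_{-\vartheta_0}^{\vartheta_0}\mathcal R(\phi,\phi')\,u(\phi,\xi)\frac{|\sin\phi|^{n-2}}{\sin^\nu\phi}\,d\phi.$$

This is well defined on $\mathbb S$ because $\mathcal R(-\phi,-\phi')=\mathcal R(\phi,\phi')$. For fixed $\xi$, a polynomial of degree at most $m$ is a trigonometric polynomial of degree at most $m$ in $\phi$. The reproducing property therefore gives the identity in (16). The bound in (16) follows from $n-2-\nu\ge(n-2)/2$. By (13), we also have

$$N_0\int\Gamma(x,v)^2\,d\sigma(v)\le N_0\,\varepsilon^2\pi\sqrt n\,\sin^{n-2}\vartheta_0=\varepsilon^2e^{o(n)}. \tag{17}$$

**Step 3: replacing the whole base codebook.** Let $u$ be $\psi^{\rm b}$ or $a^{\rm b}$. In both cases $u(x)=\max_lh(\langle x,v_l\rangle)$ almost everywhere, where $0\le h\le1$ and $h$ vanishes below $\cos\vartheta_0$. Let $u^{(l)}$ be this maximum with $v_l$ omitted, and define the function

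$$d_{l,v}=\mathbb E\{u-u^{(l)}\mid v_1,\dots,v_{l-1},\,v_l=v\}.$$

It takes values in $[0,1]$ and is supported in $\mathcal K_0(v)$. Since $u^{(l)}$ does not depend on $v_l$, the martingale decomposition of $u$ is

$$u-\mathbb Eu=\sum_l\Big(d_{l,v_l}-\int d_{l,v}\,d\sigma(v)\Big).$$

The function $\mathbb Eu$ is constant. By (16),

$$\tilde u=\sum_l\Big(\mathcal S_{v_l}d_{l,v_l}-\int\mathcal S_vd_{l,v}\,d\sigma(v)\Big)$$

satisfies $\Pi_{1:m}\tilde u=\Pi_{1:m}u$.

Freedman's inequality [18] states that a sum of martingale differences bounded by $M$, with total conditional variance at most $V$, exceeds $\delta$ in absolute value with probability at most $2\exp\{-\delta^2/(2V+2M\delta)\}$. For each $x$ it applies to $\tilde u(x)$, with $M=2\varepsilon$ and with $V$ given by (17). Taking $\delta=\sqrt\varepsilon$ gives

$$\Pr\{|\tilde u(x)|>\delta\}\le2e^{-1/(5\delta)},$$

which is doubly exponentially small in $n$.

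Let $u_*$ be $\tilde u$ clipped to $[-\delta,\delta]$. Since $|\tilde u|\le2N_0$, the quantity $\mathbb E\|\tilde u-u_*\|^2$ is also doubly exponentially small. We may thus fix base codebooks satisfying (5), and functions $\psi_*,a_*$ bounded by $\delta$, such that

$$\|\Pi_{1:m}(\psi^{\rm b}-\psi_*)\|+\|\Pi_{1:m}(a^{\rm b}-a_*)\|\le e^{-n^2}. \tag{18}$$

**Step 4: choosing the correction weights.** For $i=1,2$, let $p_i=N_i\int(\langle x,v\rangle-\cos\vartheta_i)_+\,d\sigma(v)$. Enlarging the radius of a small cap by the factor $1+1/n$ multiplies its measure by at most $e$. Integrating over the cap of radius $\vartheta_i/(1+1/n)$ gives the lower bound in

$$c\,\vartheta_i^2/n^2\le p_i\le\vartheta_i^2/n.$$

In particular, $p_2/p_1\to0$ and $1/p_1=e^{o(n)}$.

With expectation over the small caps, consider the linear map

$$\mathcal M(M_1,M_2)=\big(\mathbb E\psi^{\rm c}/p_1,\ n\,\mathbb Ea^{\rm c}\big).$$

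It is a $2\times2$ matrix of rotation-invariant integral operators. Their kernels are nonnegative and supported within angle $\vartheta_1$. The matrix $\mathsf M$ of their total masses satisfies

$$\mathsf M\to\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Hence $\mathcal N=I-\mathcal M\mathsf M^{-1}$ has norm $\mathcal O(1)$ on $L^\infty$.

Let $P_j$ be the zonal harmonic of degree $j$ with $P_j(1)=1$. Bernstein's inequality for trigonometric polynomials gives $0\le1-P_j(\cos\phi)\le j^2\phi^2/2$. By the Funk–Hecke formula, $\mathcal N$ acts on each degree $j\le m$ as a matrix of norm $\mathcal O(m^2\vartheta_1^2)\le\vartheta_1$.

Put $y=-(\psi_*/p_1,\,na_*)$ and $\ell=\lceil n^{2/3}\rceil$, and define

$$M^\circ=\mathsf M^{-1}\sum_{i=0}^{\ell-1}\mathcal N^iy.$$

Then $\mathcal MM^\circ=y-\mathcal N^\ell y$, with

$$\|M^\circ\|_\infty\le\delta e^{o(n)},\qquad \|\Pi_{\le m}\mathcal N^\ell y\|\le e^{-n^{4/3}}.$$

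Obtain $M_1,M_2\ge0$ by adding the constant $\|M^\circ\|_\infty$ to both components of $M^\circ$. This changes only degree zero, so

$$\|\Pi_{1:m}(\mathbb E\psi^{\rm c}+\psi_*)\|+\|\Pi_{1:m}(\mathbb Ea^{\rm c}+a_*)\|\le2e^{-n^{4/3}}. \tag{19}$$

**Step 5: sampling the small caps.** The range of $\Pi_{\le m}$ has dimension at most $2^{n+m}$. Thus $\|\Pi_{\le m}u\|^2\le2^{n+m}\|u\|_{L^1}^2$. The summands of $\psi^{\rm c}$ are independent, and those of type $i$ have $L^1$ norm at most $\omega_i$. Therefore

$$\mathbb E\|\Pi_{\le m}(\psi^{\rm c}-\mathbb E\psi^{\rm c})\|^2\le2^{n+m}\sum_{i=1}^2N_i\omega_i^2\le e^{-n^{3/2}}. \tag{20}$$

The same bound holds for $a^{\rm c}$.

It remains to bound the levels. The sphere has a $(\vartheta_i/n)$-net with $e^{\mathcal O(n^{5/3})}$ points. A given net point lies in $n^2$ or more caps of type $i$, each enlarged by $1+1/n$, with probability at most $(e/n)^{n^2}$. By a union bound, with probability tending to one no point of $\mathbb S$ lies in $2n^2$ small caps. In that case $\sup|Q^{\rm c}|\le\delta e^{o(n)}\to0$, and every level of $Q$ used on $\mathbb S$ has norm at most $\cos\vartheta_0+o(1)\le1$. Unused levels are discarded.

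By (5) and (6), these quantizers form an $(R,D)$-sequence. By (15), (18), (19), (20) and Markov's inequality, they can be chosen with $W_{\kappa n}\le e^{-n^{5/4}}$. ∎

### 7.4. Proof of Lemma 4

**Lower bound.** Consider the losses

$$f_k(\theta)=\tfrac12|\theta|^2+\langle\mu_k,\theta\rangle,\qquad |\mu_k|^2=nS.$$

Let $V$ be a subspace orthogonal to $\sum_k\mu_k$, and let $\Omega$ be its unit ball. Then $\theta^\star=0$ and the optimality gap is $|\theta|^2/2$. The argument below also covers $\Omega=V$.

Given the rotation, let $h(\theta)$ be the mean of the averaged compressed gradient, and let $h_V$ be the projection of $h(0)$ onto $V$. The second moment of the averaged compressed gradient is at most $Cn(1+|\theta|)^2$. Moreover,

$$|h(\theta)-h(0)|\le C\sqrt n\,|\theta|.$$

For $|\theta|\ge1$, this follows from the moment bound. For $|\theta|\le1$, it follows from Cauchy–Schwarz, since the likelihood ratio of a Gaussian shift by $\theta$ has variance $e^{|\theta|^2}-1$.

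Put $\theta^\circ=-h_V/|h_V|\in\Omega$, with $\theta^\circ=0$ if $h_V=0$. Then

$$\langle h(\theta),\theta-\theta^\circ\rangle\ge|h_V|-C\sqrt n\,(|\theta|+|\theta|^2).$$

Projection is nonexpansive. Conditionally on the past, we thus have

$$\mathbb E|\theta_{t+1}-\theta^\circ|^2\le|\theta_t-\theta^\circ|^2-2\eta_t|h_V|+C\eta_t\sqrt n\,(|\theta_t|+|\theta_t|^2)+C\eta_t^2n(1+|\theta_t|)^2.$$

Let $F=\limsup_t\mathbb E|\theta_t|^2$, which we may assume finite. Multiply by $|h_V|\le C\sqrt n$, take expectations, sum over rounds, and divide by the sum of the steps. By (A-IV),

$$\mathbb E|h_V|^2\le C\sqrt{nF\,\mathbb E|h_V|^2}+CnF.$$

Hence

$$F\ge c\,\mathbb E|h_V|^2/n. \tag{21}$$

We apply (21) to two tasks. Let $\Sigma=\sum_{j\ne1}\Lambda_j^2\|\Pi_j\bar Q\|^2$, evaluated at $\varrho=\sqrt{nS}$.

*Task I.* Take three clients with $\mu_1+\mu_2+\mu_3=0$, and $V=\mathbb R^n$. The linear part of $Q$ cancels. The pairwise cosines are $-1/2$, so the Funk–Hecke formula gives

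$$\mathbb E|h_V|^2=\sum_{j\ne1}\frac{1+2P_j(-1/2)}3\,\Lambda_j^2\|\Pi_j\bar Q\|^2.$$

Laplace's formula states that $P_j(\cos\phi)=\mathbb E(\cos\phi+\mathrm i\,\xi_1\sin\phi)^j$, with $\xi$ uniform on the unit sphere of $\mathbb R^{n-1}$. For $j\ge2$ and $n\ge7$, it gives $|P_j(-1/2)|\le\frac14+\frac3{4(n-1)}\le\frac38$. Therefore $\mathbb E|h_V|^2\ge\Sigma/12$.

*Task II.* Take one client, and $V=\mu_1^\perp$. By the definition of $\alpha$, we have $\Pi_1\bar Q(x)=Ax$ with $\operatorname{tr}A=0$. The fourth moments of $X$ give $\mathbb E\langle AX,X\rangle^2\le\frac2{n+2}\mathbb E|AX|^2$. So the tangential part of $AX$ carries at least half of its energy. Using $|u+v|^2\ge|u|^2/2-|v|^2$, we get

$$\mathbb E|h_V|^2\ge\tfrac14\Lambda_1^2\|\Pi_1\bar Q\|^2-\Sigma.$$

One of the two tasks therefore has $\mathbb E|h_V|^2\ge\mathsf{Bias}(\sqrt{nS})/64$. With (21), this proves the lower bound.

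**Upper bound.** Put $r=Lr_n$ and $\delta=r/\sqrt n\to0$. Splitting the noise into two independent parts and using the homogeneity of $\mathsf C$ gives

$$\beta(\mu)=\sqrt{1-\delta}\;\mathbb E\,\beta\Big(\frac{\mu+\sqrt\delta\,G}{\sqrt{1-\delta}}\Big).$$

Shifting $\sqrt\delta\,G$ by $v$ introduces a likelihood ratio with second moment $e^{|v|^2/\delta}$. By Cauchy–Schwarz,

$$\sup_{|v|\le r}|\beta(\mu+v)|^2\le e^{r\sqrt n}\;\mathbb E\Big|\beta\Big(\frac{\mu+\sqrt\delta\,G}{\sqrt{1-\delta}}\Big)\Big|^2. \tag{22}$$

Take $\mu=\nabla f_k(\theta^\star)$. By (A-III), the argument of $\beta$ on the right has a rotation-invariant law. Its norm is at most

$$\varrho_n=\frac{\sqrt{nS}+\delta^{1/4}\sqrt n}{\sqrt{1-\delta}}$$

unless $|G|>\delta^{-1/4}\sqrt n$. That event contributes a superexponentially small amount, since $|\beta(y)|^2\le4B^2(|y|^2+n)$. The function $\mathsf{Bias}$ is nondecreasing. Thus (22) has expectation at most

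$$\Sigma'=e^{o(n)}\mathsf{Bias}(\varrho_n)+\epsilon_n,\qquad \epsilon_n^{1/n}\to0.$$

By (A-I), $|\nabla f_k(\theta_t)-\nabla f_k(\theta^\star)|\le r$ in every round. The conditional mean of the averaged compressed gradient is therefore $\alpha\nabla f(\theta_t)$ plus an error with mean square at most $\Sigma'$. Also, $\langle\nabla f(\theta),\theta-\theta^\star\rangle\ge|\theta-\theta^\star|^2$ on $\Omega$.

Put $\Delta_t=\mathbb E|\theta_t-\theta^\star|^2$. Nonexpansiveness and Young's inequality give the usual recursion for biased gradients (cf. [5]):

$$\Delta_{t+1}\le(1-\alpha\eta_t)\Delta_t+\eta_t\Sigma'/\alpha+Cn\eta_t^2.$$

Under (A-IV), this implies $\limsup_t\Delta_t\le\Sigma'/\alpha^2$. For $\eta_t=2/(\alpha(t+2))$, induction gives

$$\Delta_t\le\frac{\Sigma'}{\alpha^2}+\frac{4Cn}{\alpha^2(t+1)}\qquad(t\ge1).$$

Since $\liminf_n\alpha\ge(1-D)/2>0$, the lemma follows. ∎

### 7.5. Proof of Corollary 1

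(i) Use Task I in $\mathbf 1^\perp$ with the quantizer (3). Without projection, the centered iterate $\mathsf P\theta_t$ follows (1) with $\Omega=V$. So (21) applies with or without projection.

The map (3) commutes with coordinate permutations. Its linear part is therefore a multiple of the identity on $\mathbf 1^\perp$, and $\Pi_1\bar Q=0$.

A bounded nonconstant $q$ is not affine. Hence $\mathbb E\{q(Z)\mathrm{He}_j(Z)\}\ne0$ for some fixed $j\ge2$, where $Z$ is standard normal and $\mathrm{He}_j$ is the Hermite polynomial. Let $P(x)=d^{-1/2}\mathrm{He}_j(\sqrt d\,x)$, applied entrywise. Each entry of $\sqrt d\,X$ converges to $Z$ in law and in all moments. The average entry of $q(\sqrt d\,X)$ converges in probability to $\mathbb Eq(Z)$. Therefore

$$\mathbb E\langle\bar Q(X),P(X)\rangle\to\mathbb E\{q(Z)\mathrm{He}_j(Z)\}\ne0,\qquad \|P\|^2\to j!,$$

and so $\liminf_nW_j>0$. Lemma 1 gives $\Lambda_j^2/n\to S(1+1/S)^{1-j}>0$. Thus $\Sigma\ge cn$, and (21) proves the claim.

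(ii) Suppose $W_{\kappa n}\to0$ along a subsequence, for some $\kappa>(2^R-1)/2$. Choose $u$ with $R<u<\log_2(1+2\kappa)$. Summing (13) over the levels gives $\mathbb E2^{(n-2)U}\le2^{nR}\pi\sqrt n$, so $\Pr\{U\ge u\}\to0$. By (14), $a(X)_+\to0$ in probability. This contradicts $\liminf_n\alpha>0$.

Lemma 2 therefore holds with $(2^R-1)/2$ in place of $\kappa^\star$, and the proof of Theorem 1(i) applies unchanged. ∎
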